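# Local optimality in the mean-variance portfolio problem: sharp risk bounds for continuous markets.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schäl's locally optimal plan is considered for continuous prices under the structure condition, with no further assumption on the mean-variance tradeoff. The supremum over all such markets is computed for every exponential moment of the gain and for the relative $L^p$-norm of the hedging error.

## 1. Introduction and Summary

Let $G_t(\xi)$ be the discounted gain of a portfolio plan $\xi$, and put $G_{t,T}:=G_T-G_t$. Schäl [14] calls a plan locally optimal for a claim $H$ if, at each date $t$ and given the later portfolios, the current portfolio minimizes
$$E_t[\{H-G_{t,T}(\xi)\}^2].\tag{1.1}$$
For $H=1$ this plan is denoted by $\xi^0$. When the mean-variance tradeoff is deterministic, he shows that $\xi^0$ has the same expected gain as the globally optimal plan $\xi^*$, and he points out that $\xi^0$ behaves more stably. We ask how far this stability goes: *how much can a locally optimal investor lose in the least favourable market?*

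For $\xi^*$ little can be said beyond the second moment. In the Black–Scholes model with unit price of risk, $1-G_T(\xi^*)$ is lognormal, so the loss has no exponential moment. In that model the map from $H$ to $H-G_T$ has $L^p$-norm $\exp\{T(p-2)^2/(2p-2)\}$ for the globally optimal plan, and $\exp\{T/(2p-2)\}$ for the locally risk-minimizing plan. In general markets, the theory of these two plans rests on a bounded tradeoff or on reverse Hölder inequalities (see [5], [8], [11]).

For local optimality the question has an exact answer. We consider all markets with continuous prices which satisfy the structure condition. The horizon, the number of stocks, the filtration and the tradeoff are arbitrary. Let $a=0.8399\ldots$ be Shepp's constant from optimal stopping [15], and put $\alpha^*:=a^2/(1-a^2)=2.395\ldots$. Theorem 4.1 states that
$$\sup_{\text{markets}}E[e^{-\alpha G_T(\xi^0)}]=\begin{cases}1/(1+\alpha), & -1<\alpha\le 0,\\ 1, & 0\le\alpha\le\pi/2,\\ k(\pi/2)/k(\alpha)>1, & \pi/2<\alpha<\alpha^*,\\ \infty & \text{otherwise},\end{cases}\tag{1.2}$$
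where $k$ is given explicitly through the normal distribution. Thus the losses have uniform exponential tails, with critical exponent $\alpha^*$. Moreover, an investor with constant absolute risk aversion $\alpha>0$ likes $\xi^0$ at least as well as the bond in every such market if and only if $\alpha\le\pi/2$.

For general claims, let $C_p$ be the least constant such that the locally optimal plan satisfies
$$\|H-G_T\|_p\le C_p\|H\|_p\tag{1.3}$$
in all these markets. Theorem 5.1 determines $C_p$ for every $1\le p<\infty$. It equals $p-1$ for $p\ge2$, it is given by a parabolic cylinder function for $3/2<p<2$, and it is infinite for $p\le3/2$. In discrete time, (1.3) can fail for $p>2$ already in one period. There we prove it for $p\geq2$ with the constant $p-1$ and an extra term for the largest jump (Proposition 5.2).

As in Czichowsky's work [6] on a different time-consistent criterion, we pass to continuous time through the first-order condition. In a Brownian filtration this condition is a linear backward equation with unbounded coefficients. The closest earlier estimates are those of Zhang, Li, Hu and Fan [17], whose condition on the coefficients holds here without a weight exactly when $p>3/2$. So existence and a bound with an unspecified constant are within the scope of that theory, and the Hölder argument in 2.2 below is found in [17, §2.2]. What is added here is the value of $C_p$ and the result (1.2).

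We use Burkholder's method of special functions (see [4], [13]). The known inequalities under differential or predictable subordination ([2], [4], [9]) do not apply, since our dominating process may have finite variation while the dominated one is a continuous martingale. Parabolic cylinder functions occur in sharp martingale inequalities in the work of Davis [7]. One of our test markets reproduces the dual Hardy operator minus the identity, whose norms are known from Strzelecki [16].

## 2. The financial market model

All prices are discounted. The letter $\sigma$ denotes a stopping time, and $Y^*:=\sup_t|Y_t|$.

Consider first the discrete-time model of [14], with a square-integrable price process $S$ and $H\in L^2$. For a plan with gain $G$ set
$$R_t:=E_t[H-G_T],\qquad Y_t:=R_t+G_t=E_t[H-G_{t,T}].\tag{2.1}$$
By [14, Proposition 5.5 and the subsequent remark], the plan is locally optimal if and only if each $H-G_{t-1,T}$ is conditionally orthogonal to $\Delta S_t$, that is,
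$$E_{t-1}[(Y_{t-1}+\Delta R_t)\,\Delta S_t]=0,\qquad 1\le t\le T.\tag{2.2}$$
This says that $\int Y_-\,dS+[R,S]$ has no drift, which also makes sense in continuous time.

A **continuous market** consists of a filtration on $[0,T]$, with the usual conditions and trivial $F_0$, and an $\mathbf R^d$-valued process
$$S=S_0+M+\int d\langle M\rangle\lambda .$$
Here $M$ is a continuous local martingale and $\lambda$ is predictable. The **mean-variance tradeoff** $K:=\int\lambda^\top d\langle M\rangle\lambda$ is only required to satisfy $K_T<\infty$ a.s. This is the structure condition; it holds whenever an equivalent local martingale measure exists. Other martingales of the filtration may jump.

A **portfolio plan** is a predictable $\xi$ with $\int_0^T\xi^\top d\langle M\rangle\xi<\infty$ a.s. Its gain $G=\int\xi^\top dS$ has the drift $A:=\int\xi^\top d\langle M\rangle\lambda$. Condition (2.2) becomes
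$$d[R,M]=-Y_-\,d\langle M\rangle\lambda.\tag{2.3}$$

**Definition 2.1.** *$(R,Y)$ is a **local pair** if $R$ is a local martingale, $Y=R+G(\xi)$ for a plan $\xi$, and (2.3) holds. The plan is **locally optimal for** $H$ if in addition $Y_T=H$ and $\sup_\sigma\|Y_\sigma\|_p<\infty$ for some $p>3/2$.*

Note that $R_0=Y_0$ and $R_T=H-G_T$. Section 5 shows that $R$ is then a true martingale, so that (2.1) holds. Put
$$N:=\int\lambda^\top dM,\qquad Z:=\exp(-N-\tfrac32K).$$

**Proposition 2.2.** *Let $H\in L^p$, $p>3/2$. A locally optimal plan exists, its gain is unique, and*
$$Y_t=E_t[Z_TH]/Z_t,\qquad \xi=\eta+Y_-\lambda,\tag{2.4}$$
*where $\eta$ is the Kunita–Watanabe integrand given by $d[Y,M]=d\langle M\rangle\eta$. Moreover $\|Y_\sigma\|_p\le\|H\|_p$ and $Y^*\in L^p$. For $H=1$ we have $0<Y\le1$.*

Proof. Given a semimartingale $Y$, the process $R:=Y-G(\xi)$ satisfies (2.3) exactly when $G(\xi)=G(\eta+Y_-\lambda)$. In that case $d[Y,N]=dA-Y_-dK$. Since $dZ=-Z(dN+dK)$, we get
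$$d(ZY)=Z\,(dR+\xi^\top dM-Y_-dN).$$
Hence $R$ is a local martingale if and only if $ZY$ is one.

Now $Z^3=\mathcal E(-3N)$ is a supermartingale. For a locally optimal plan, Hölder's inequality therefore makes $\{Z_\sigma Y_\sigma\}$ uniformly integrable, and (2.4) follows. Conversely, (2.4) defines a local pair with $|Y_\sigma|^{3/2}\le E_\sigma[|H|^{3/2}]$. The bounds follow from the inequalities of Jensen and Doob. []

The next result confirms that Definition 2.1 is the limit of (1.1). It is not used later.

**Proposition 2.3.** *Let $M$ be square-integrable, $K_T$ bounded and $H\in L^2$. Let $\xi^n$ be the discrete-time locally optimal plans along refining partitions $(t_i)$ whose mesh tends to zero. Then $G_T(\xi^n)$ converges weakly in $L^2$ to the terminal gain in 2.2.*

Proof. Here $\|G_T(\xi)\|_2$ is an equivalent norm on $L^2(M)$ (see [11]). Since $H-G^n_T$ arises from $H$ by orthogonal projections, $(\xi^n)$ is bounded in $L^2(M)$. Let $\xi$ be a weak limit point, and define $R,Y$ by (2.1).

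Let $G'$, with drift $A'$, be the gain from holding one share of a stock between two partition points $v<t$ on an event in $F_v$. For large $n$, (2.2) gives
$$E[(H-G^n_T)G'_T]+E\sum_iG^n_{t_{i-1}}(A'_{t_i}-A'_{t_{i-1}})=0 .$$
If the sum is replaced by $\int G^n\,dA'$, the squared error is at most
$$E\sum_i\sup_{[t_{i-1},t_i]}|G^n-G^n_{t_{i-1}}|^2\;\cdot\;E\sum_i\Big(\int_{t_{i-1}}^{t_i}|dA'|\Big)^2 .$$
The first factor is bounded, by Doob's inequality and the bound on $K_T$. The second tends to zero by dominated convergence. In the limit,
$$0=E\Big[R_TG'_T+\int G\,dA'\Big]=E\Big[\int Y_-\,dA'+[R,G']_T\Big].$$
So the continuous finite-variation process $[R,M]+\int Y_-\,d\langle M\rangle\lambda$ is a martingale and vanishes. Uniqueness in 2.2 identifies the limit. []

In examples we may use a market stopped at an a.s. finite stopping time, after mapping $[0,\infty]$ onto $[0,T]$. Prices can be made positive by passing to $\mathcal E(S)$, which changes neither the gains nor the local pairs.

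## 3. Excessive functions and test markets

Since $G$ is continuous, (2.3) shows that every local pair satisfies
$$\Delta R=\Delta Y,\qquad Y_-\,dA=-d[R,G]=d\langle R^c\rangle-d\langle R^c,Y^c\rangle.\tag{3.1}$$
The market no longer appears in these relations. For a function $U(r,y)$ put
$$m:=-U_y/y,\qquad J:=\begin{pmatrix}2&-1\\-1&0\end{pmatrix},\qquad Q_U:=\nabla^2U-mJ .$$
For smooth $U$, (3.1) turns the continuous finite-variation terms in Itô's formula for $U(R,Y)$ into
$$\tfrac12\operatorname{tr}\big(Q_U\,d\langle(R^c,Y^c)\rangle\big).\tag{3.2}$$

**Definition 3.1.** *Let $I$ be an open interval. A continuous $U$ on $\mathbf R\times I$ is **excessive** if $U_y=-ym$ and $\nabla^2U\le mJ$ in the sense of distributions, where $|y|^\delta m$ is locally bounded for some $0\le\delta<1$.*

Given the bound on $m$, it suffices that $U$ is $C^2$ with $Q_U\le0$ off finitely many lines, and that across these lines, apart from the origin, it is $C^1$ or the minimum of two smooth functions. This is seen by restricting $U$ to almost every line of a given transversal direction.

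**Lemma 3.2.** *Let $U$ be excessive and $(R,Y)$ a local pair. Assume either that $Y$ stays in a compact subset of $I$, or that $I=\mathbf R$, $|U|\le\mathrm{const}\,(|r|+|y|)^p$ and $Y^*\in L^p$. Let $\sigma_n$ be the first time at which $|R|+|Y|+\int|dA|>n$, or $T$ if there is none. Then for all $\sigma$*
$$E[U(R_{\sigma\wedge\sigma_n},Y_{\sigma\wedge\sigma_n})]\le U(Y_0,Y_0).$$

Proof. On $[0,\sigma_n]$ we have $|R|\le n+2Y^*$. Let $U^\varepsilon$ and $m^\varepsilon$ be the convolutions with a standard mollifier $\chi_\varepsilon$. Then $\nabla^2U^\varepsilon\le m^\varepsilon J$. In particular $U^\varepsilon$ is concave in the direction $(1,1)$, so the jump terms in Itô's formula are nonpositive. By (3.1), the continuous finite-variation terms are at most $(U^\varepsilon_y+ym^\varepsilon)(R_-,Y_-)\,dA$. Locally uniformly,
$$(U^\varepsilon_y+ym^\varepsilon)(r,y)=\iint y'\,m(r-r',y-y')\,\chi_\varepsilon(r',y')\,dr'dy'=O(\varepsilon^{1-\delta}).$$
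Hence $U^\varepsilon(R,Y)\le U^\varepsilon(Y_0,Y_0)+L+O(\varepsilon^{1-\delta})$ on $[0,\sigma_n]$, where $L$ is a local martingale starting at zero. This gives $L$ an integrable lower bound there, so $E[L_{\sigma\wedge\sigma_n}]\le0$. Let $\varepsilon\to0$ and use dominated convergence. []

We need two families of functions. The first is of Azéma–Yor type [1]. Differentiation gives:

**Lemma 3.3.** *If $U=F(g)-yF'(g)$ with $g=y-r$, then $m=F''(g)$ and*
$$Q_U=-\{F''(g)+yF'''(g)\}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The second family is built from $h_\mu(x):=e^{x^2/4}D_\mu(x)$, where $D_\mu$ is the parabolic cylinder function. We use these facts (see [12, Ch. 12]):
$$h_\mu'=\mu h_{\mu-1}=xh_\mu-h_{\mu+1},\qquad h_0=1,\qquad h_\mu(x)\sim x^\mu\quad(x\to\infty),$$
$$h_\mu(x)=\frac1{\Gamma(-\mu)}\int_0^\infty v^{-\mu-1}e^{-xv-v^2/2}\,dv>0\qquad(\mu<0).$$
Two cases are treated together:

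- **(I)** $0<\nu<1$, $x\ge0$, $\phi:=h_\nu$ and $\hat g:=(x\phi-\phi')/(1+\nu)$.
- **(II)** $\nu=-1$, $x\in\mathbf R$, $\phi:=-h_{-1}$ and $\hat g:=\int_0^x\phi$. Here $\phi'-x\phi=1$.

In both cases $\phi''-x\phi'+\nu\phi=0$, $\phi'>0$ and $\hat g'=\phi$. In case (I) we have $\phi''<0$, hence $\nu\phi=x\phi'-\phi''>0$. Define
$$u:=\phi/\phi',\qquad \hat y:=\phi u,\qquad \hat r:=\hat y-\hat g,\qquad s:=u'/(1+u').$$
Then
$$u'=1-xu+\nu u^2,\qquad(\hat r',\hat y')=\phi\cdot(u',1+u'),\qquad \phi\cdot(u+u'/u)=(1+\nu)\hat y+\phi'-x\phi.\tag{3.3}$$

**Lemma 3.4.** (a) *In case* (I), $1<u'<1/\nu$. *In case* (II), $-1<u'<0$.

(b) *Let $U$ be $C^2$ near a piece of the curve $(\hat r,\hat y)$, with $\nabla U(\hat r,\hat y)=c_0\,(u-x,-u)$ for a constant $c_0$. Then along this piece*
$$m=c_0/\phi,\qquad Q_U=-\Lambda\begin{pmatrix}1&-s\\-s&s^2\end{pmatrix},\qquad\text{where }\ \Lambda s=U_{ry}+m .$$

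Proof. a) The function $\Delta:=h_{\nu-1}^2-h_\nu h_{\nu-2}$ satisfies $\Delta'=x\Delta-h_{\nu-1}h_{\nu-2}$. So $e^{-x^2/2}\Delta$ decreases strictly to zero, and $\Delta>0$. (This is an inequality of Turán type, cf. [3].) Now
$$u'=1+\frac{1-\nu}{\nu}\cdot\frac{h_\nu h_{\nu-2}}{h_{\nu-1}^2},$$
and the last quotient lies in $(0,1)$. The remaining bound $u'<0$ in case (II) is the strict log-convexity of the Laplace transform $h_{-1}$.

b) We have $m=c_0u/\hat y=c_0/\phi$. Let $e:=(\hat r',\hat y')^\top$. Differentiating the gradient along the curve gives $\nabla^2U\,e=c_0(u'-1,-u')^\top=mJe$. Thus the symmetric matrix $Q_U$ annihilates $(s,1)^\top$. []

Next we construct the markets which will give the lower bounds. Fix $x_1<x_0$ in the range of $x$. By 3.4a, $\theta:=-u'/u$ is bounded on $[x_1,\infty)$. For a Brownian motion $W$ let
$$dS=dW+\theta(X)\,dt,\qquad dX=dS-\tfrac12X\,dt,\qquad X_0=x_0,\tag{3.4}$$
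and stop everything at the time $\tau$ when $X$ reaches $x_1$. For $t\le\tau$ put
$$(\tilde R_t,Y_t):=\begin{cases}e^{(1+\nu)t/2}\,(\hat r(X_t),\hat y(X_t))&\text{in case (I)},\\ (\hat r(X_t)+t/2,\ \hat y(X_t))&\text{in case (II)}.\end{cases}$$

**Lemma 3.5.** (a) *$\tau<\infty$ a.s., and $E[\mathcal E(\int\psi(X)\,dW)_\tau]=1$ for every bounded continuous $\psi$.*

(b) *$(\tilde R-\tilde R_0+Y_0,\,Y)$ is a local pair. Its vector of volatilities is proportional to $(s(X),1)$.*

Proof. a) A diffusion with unit volatility and drift $-x/2+O(1)$ has a scale function which is unbounded above. So it reaches $x_1$ a.s. By Girsanov's theorem, $E[\mathcal E(\int\psi\,dW)_t;\,\tau>t]$ is the probability that such a diffusion has not reached $x_1$ by time $t$. This tends to zero.

b) By Itô's formula, (3.3) and $u''=-u-xu'+2\nu uu'$,
$$d\hat g(X)=\phi\,dS+\tfrac12(\phi'-x\phi)\,dt,\qquad d\hat r(X)=-\theta\hat y\,dW-\tfrac12\{(1+\nu)\hat y+\phi'-x\phi\}\,dt .$$
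Here $\phi'-x\phi$ equals $-(1+\nu)\hat g$ in case (I) and $1$ in case (II). In both cases it follows that $d\tilde R=-\theta Y\,dW$ and $d(Y-\tilde R)=e^{(1+\nu)t/2}\phi(X)\,dS$. []

With $\psi=-\theta$ we see that these markets have an equivalent martingale measure.

In the second test market, trading ends at a standard exponential time $\rho$ independent of $W$:
$$S_t=W_{t\wedge\rho}+\sqrt n\,(t\wedge\rho),\qquad 0\le t\le L.\tag{3.5}$$
The filtration is generated by $W$ and $1_{\{\rho\le t\}}$.

**Lemma 3.6.** *Let $f$ be continuous, $j\in\{0,1\}$, and $H=f(\rho)1_{\{\rho\le L\}}+j1_{\{\rho>L\}}$. As $n\to\infty$, the locally optimal gain $G_L$ tends to $\int_0^{\rho\wedge L}f$ in probability on $\{\rho<L\}$. If $j=0$, the convergence holds in every $L^p(P)$, $p<\infty$.*

Proof. By (2.4), $Y$ is constant after $\rho$. Before $\rho$ it equals
$$y_n(t)=\int_t^Lf(v)e^{-(n+1)(v-t)}dv+je^{-(n+1)(L-t)} .$$
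So $\eta=0$ and $G_L=\int_0^{\rho\wedge L}y_n(t)\,(\sqrt n\,dW+n\,dt)$. We have $ny_n\to f$ locally uniformly on $[0,L)$, and boundedly on $[0,L]$ if $j=0$. []

## 4. Exponential moments of the gain

In this section we are in case (II). By (3.3) and 3.4a, $\hat y$ is strictly decreasing, with $\hat y(0)=\pi/2$ and $\hat y(\infty)=1$. The function $x-u$ has derivative greater than $1$ and is positive at $0$. So it has a unique zero $-a<0$. In view of $\phi'=1+x\phi$, this zero is determined by
$$(1-a^2)\int_0^\infty e^{av-v^2/2}\,dv=a,$$
which is Shepp's equation [15]. Further, $\hat y(-a)=a^2/(1-a^2)=\alpha^*$.

Define $k$ on $(1,\alpha^*)$ by
$$k(\hat y(x)):=e^{\hat g(x)}\,(x-u(x)),\qquad x>-a.\tag{4.1}$$
The last relation in (3.3) reads $\phi'u'=1-\hat y$. With its help, differentiation of (4.1) gives
$$k'(\hat y(x))=x\,e^{\hat g(x)}.\tag{4.2}$$
Since $u\sim-x$ as $x\to\infty$, we have $k'/k=x/(x-u)\to1/2$ as $y\downarrow1$. So $k(1):=k(1+)$ is finite and positive, and
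$$k(y):=k(1)(1+y)/2,\qquad y\le1,$$
is a $C^1$-extension. The function $k$ is positive on $(-1,\alpha^*)$. By (4.2) it increases strictly up to $\pi/2$ and then decreases strictly.

**Theorem 4.1.** *In every continuous market,*
$$E[e^{-\alpha G_T(\xi^0)}]\le k(\alpha Y_0)/k(\alpha),\qquad-1<\alpha<\alpha^*.\tag{4.3}$$
*For every real $\alpha$, the supremum of the left side over all continuous markets is given by* (1.2).

Proof. We show that $U(r,y):=e^{r-y}k(y)$ is excessive for $y<\alpha^*$. For $y<1$ it is a positive multiple of the function in 3.3 with $F(g)=e^{-g}$, and $F''+yF'''=(1-y)e^{-g}>0$.

On the curve $(\hat r,\hat y)$, (4.1) and (4.2) give $\nabla U=(x-u,u)$. So 3.4b applies with $c_0=-1$ and $m=-1/\phi>0$. From $U_{ry}=U_y=-my$ we get $\Lambda s=m(1-y)<0$. Since $s<0$, this means $\Lambda>0$. A translation in $r$ multiplies $U$ by a positive constant. Hence $Q_U\le0$ on the whole strip $1<y<\alpha^*$. Finally, $U$ is $C^1$ and $m$ is continuous.

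Apply Lemma 3.2 to the local pair $(\alpha R,\alpha Y)$, where $0<Y\le1$. By Fatou's lemma,
$$E[e^{-\alpha G_\sigma}k(\alpha Y_\sigma)]\le k(\alpha Y_0).\tag{4.4}$$
For $\sigma=T$ this is (4.3). The upper bounds in (1.2) follow from the shape of $k$. It remains to show that they are sharp.

For $0\le\alpha\le\pi/2$ take $\lambda=0$, so that $G(\xi^0)=0$.

For $-1<\alpha<0$ use 3.6 with $f=j=1$. By Fatou's lemma the supremum is at least $E[e^{-\alpha\rho};\rho<L]$, which tends to $1/(1+\alpha)$ as $L\to\infty$.

For $\pi/2<\alpha<\alpha^*$ use the market (3.4) with $x_0=0$ and $\hat y(x_1)=\alpha$. Then $\tilde R_0=Y_0=\pi/2$, $Y$ is bounded, and $Y_\tau=\alpha$. By 2.2, $Y-\tilde R=\alpha G(\xi^0)$. According to (3.2), 3.4b and 3.5b,
$$B_t:=U(\tilde R_t,Y_t)=e^{t/2}\,(X_t-u(X_t))$$
is a local martingale. It satisfies $dB=B\,\psi(X)\,dW$, where $\psi=(1-u')/(x-u)$ is bounded on $[x_1,\infty)$. Hence $E[B_\tau]=B_0$ by 3.5a, that is,
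$$k(\alpha)\,E[e^{-\alpha G_\tau(\xi^0)}]=k(\pi/2).$$

The supremum tends to infinity as $\alpha\downarrow-1$ and as $\alpha\uparrow\alpha^*$. By Jensen's inequality it is infinite for $\alpha\le-1$ and for $\alpha\ge\alpha^*$. []

From (4.4) at the first time when $G\le-z$ we get a bound for the loss over the whole period.

**Corollary 4.2.** *In every continuous market, for $0<\alpha<\alpha^*$ and $z>0$,*
$$P\big[\min_{t\le T}G_t(\xi^0)\le-z\big]\le\frac{\max_{[0,\alpha]}k}{\min_{[0,\alpha]}k}\;e^{-\alpha z}.$$
*For $\alpha=1$ the right side is $2e^{-z}$.*

Under Schäl's condition that $K$ is deterministic, (2.4) shows that $G_T(\xi^0)$ is normal with mean $1-e^{-K_T}$ and variance $(1-e^{-2K_T})/2$. The critical exponents $-1$ and $\alpha^*$ are therefore caused by the randomness of the tradeoff.

## 5. Moments of the hedging error

Put $q:=p-1$. For $p\le3/2$ we define $C_p$ by (1.3) restricted to claims having all moments.

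For $3/2<p<2$ we use case (I) with $\nu:=(2-p)/(p-1)$, so that $q(1+\nu)=1$. By (3.3) and 3.4a,
$$\hat w:=\hat r/\hat y=q\,(1+u'/u^2),\qquad 0<s<q<\hat w,\qquad \hat w'=(s-\hat w)\,\hat y'/\hat y<0.\tag{5.1}$$
Thus $\hat w$ decreases from $\hat w(0)>1$ to $\hat w(\infty)=q$. Define $\Psi$ on $(-\infty,\hat w(0)]$ by
$$\Psi(w):=-(1-w)^q(q+w)\quad(w\le q),\qquad \Psi(\hat w(x)):=q^q\,\frac{(u-x)\hat r-u\hat y}{\hat y^{\,p}}\quad(x\ge0).\tag{5.2}$$
We will see in 5.4 that $\Psi$ has exactly one positive zero $w_p$.

**Theorem 5.1.** *The best constant in* (1.3) *over all continuous markets is as follows.*

(a) *$C_p=p-1$ for $2\le p<\infty$.*

(b) *$C_p^p=\max\{w^p-\Psi(w);\ 0\le w\le w_p\}$ for $3/2<p<2$.*

(c) *$C_p=\infty$ for $1\le p\le3/2$, even within the Black–Scholes models.*

The proof needs three preparations. The first uses the integration method described in [13].

**Proposition 5.2.** *Let $p\ge2$. In a continuous market, $\|R_\sigma\|_p\le q\|H\|_p$ for all $\sigma$. In the discrete-time model,*
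$$\|H-G_T\|_p\le q\,\Big\|\big\{H^2+\max_t(\Delta R_t)^2\big\}^{1/2}\Big\|_p .$$

Proof. In continuous time, $Y^2-R^2-[G]$ is a local martingale by (3.1). Stop at $\sigma\wedge\sigma_n$ as in 3.2, and put $V:=|Y|$.

In discrete time, (2.2) gives $E_{t-1}[Y_t^2]=Y_{t-1}^2+E_{t-1}[(\Delta R_t)^2+(\Delta G_t)^2]$. Put $V_t:=\{Y_t^2+\max_{v\le t}(\Delta R_v)^2\}^{1/2}$; we may assume $V_T\in L^p$.

In both settings $R$ is an $L^p$-martingale, $V^2-R^2$ is a submartingale, $|R_0|=V_0$, and $|\Delta R|\le V_-+V$. We show that $\|R_T\|_p\le q\|V_T\|_p$. For $p=2$ this is clear, so let $p>2$.

For $z>0$ let $\tau:=\inf\{t;\ |R_t|+V_t>z\}$. On $\{\tau\le T\}$ the bound on the jumps gives $z-V_\tau\le|R_\tau|\le z+V_\tau$. If $\epsilon=\pm1$ is the sign of $R_\tau$, then $(R-\epsilon z)^2-V^2$ is a supermartingale after $\tau$, and it is nonpositive at $\tau$. Therefore
$$E[(|R_T|-z)^2-V_T^2;\ \tau\le T]\le0 .$$
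The integrand is nonnegative where $|R_T|+V_T\le z$. So the event $\{\tau\le T\}$ may be replaced by its subset $\{|R_T|+V_T>z\}$. Multiply by $z^{p-3}$ and integrate, using
$$\int_0^{r+v}z^{p-3}\{(r-z)^2-v^2\}\,dz=\frac{2\,(r-qv)(r+v)^q}{p(p-1)(p-2)} .$$
This yields $E[(|R_T|-qV_T)(|R_T|+V_T)^q]\le0$. Now apply Burkholder's elementary inequality [4],
$$r^p-q^pv^p\le p\,(1-1/p)^q\,(r-qv)(r+v)^q\qquad(r,v\ge0,\ p\ge2).$$
In continuous time, 2.2 and Fatou's lemma remove the localization. []

**Lemma 5.3.** *Let $p>3/2$ and $C_p<\infty$. For every continuous market, every $H\in L^p$ with $Y_0=1$, and every $0<\gamma<p$,*
$$E[|R_T-\gamma|^p]+\gamma^q(p-\gamma)\le C_p^p\,E[|H|^p].$$

Proof. Run the market (3.5) on $[0,L]$, and afterwards an independent copy of the given market. Consider the claim $FH$ with $F:=e^{\rho/\gamma}1_{\{\rho\le L\}}$. By (2.4), its plan after time $L$ is $F$ times the plan for $H$. Before time $L$ it is the plan for $F$. So the hedging error is $FR_T-G_L$. Letting $n\to\infty$, we obtain from 3.6
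$$\|FR_T-\gamma e^{(\rho\wedge L)/\gamma}\|_p\le\gamma+C_p\|F\|_p\|H\|_p .$$
Put $\beta:=p/\gamma-1>0$. Then $E[F^p]=(e^{\beta L}-1)/\beta$, and the $p$-th power of the left side is $E[F^p]\,E[|R_T-\gamma|^p]+\gamma^pe^{\beta L}$. Divide by $\|F\|_p$ and let $L\to\infty$. []

**Lemma 5.4.** *Let $3/2<p<2$ and $U(r,y):=y^p\Psi(r/y)$, $y>0$.*

(a) *$\Psi$ is $C^1$, and $Q_U\le0$ for $r/y\ne q$. On the ray $r/y=\hat w(x)$, the matrix $Q_U$ annihilates $(s(x),1)^\top$.*

(b) *On $[0,\hat w(0)]$, $\Psi$ is a strictly convex function of $w^p$. It has exactly one zero $w_p$ there, and $w_p>1$.*

Proof. a) For $r/y\le q$, $U$ is the function in 3.3 with $F(g)=g^p$. There
$$F''+yF'''=pq\,g^{q-2}(qy-r)\ge0,\qquad U_{ry}=yF'''<0 .$$

For $r/y>q$, (3.3) and (5.1) give
$$(u'-1)\hat r-u'\hat y=-q\phi\cdot(u+xu')=q\,\{(u-x)\hat r'-u\hat y'\}.$$
Hence $U(\hat r,\hat y)=q^q\{(u-x)\hat r-u\hat y\}$ has the derivative $pq^q\{(u-x)\hat r'-u\hat y'\}$. The curve is transversal to the rays, so this derivative and Euler's relation determine the gradient:
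$$\nabla U(\hat r,\hat y)=pq^q\,(u-x,-u).$$
Thus 3.4b applies, with $m>0$. Insert $U_{ry}=\Lambda s-m$ and $U_{yy}=-\Lambda s^2$ into Euler's relation $rU_{ry}+yU_{yy}=qU_y$. By (5.1) we get
$$\Lambda s=m\,\frac{\hat w-q}{\hat w-s}\in(0,m).$$
So $Q_U\le0$ and $U_{ry}<0$ on the curve, and by homogeneity on all rays through it.

As $x\to\infty$ we have $u\sim x/\nu$ and $\hat y^q\sim x\nu^{-q}$. Therefore $\nabla U(\hat w,1)\to pq(1-q)^{q-1}(1-\nu,-1)$. This is also the gradient of the first branch at $(q,1)$. The values then agree by Euler's relation.

b) Convexity follows from $(w^{-q}\Psi')'=-w^{-p}U_{ry}(w,1)>0$ for $0<w\ne q$. We have $\Psi(0)=-q<0$. The numerator in (5.2) equals $-x\hat y<0$ where $\hat w=1$, and it equals $-u\hat g>0$ at $x=0$. []

Proof of Theorem 5.1. a) The upper bound is 5.2. For the lower bound, apply 5.3 with $\lambda=0$ and $H=R=1$, and let $\gamma\uparrow p$.

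b) *Upper bound.* Let $\Theta$ be the maximum in (b), attained at $b$. Comparing $w=0$ with $w=1$ shows $\Theta>1$ and $b>0$. Put $c:=pb^q/\Psi'(b)$. If $b<w_p$, then $c=1$. If $b=w_p$, then $0<\Psi'(b)\le pb^q$, so $c\ge1$. In either case $c\Psi(b)=\Psi(b)$. By 5.4b, $w^p-c\Psi(w)$ is concave in $w^p$, and it is stationary at $b$. Hence
$$c\Psi(w)\ge w^p-\Theta\quad\text{on }[0,w_p],\quad\text{with first-order contact at }b.\tag{5.3}$$
Define
$$\bar\Psi(w):=\begin{cases}\Psi(w),&w\le-q,\\ c\Psi(w),&-q\le w\le b,\\ w^p-\Theta,&w\ge b.\end{cases}$$
Put $\bar U(r,y):=y^p\bar\Psi(r/y)$ for $y>0$, $\bar U(r,0):=|r|^p$, and $\bar U(-r,-y):=\bar U(r,y)$. Since $\Psi(1)<0$ and $\Theta>1$, we have $\bar U(y,y)\le0$.

Next we show that $\bar\Psi(w)\ge|w|^p-\Theta$. For $w\ge0$ this follows from (5.3). For $0\le v<q$, the inequality $q\operatorname{artanh}v\le\operatorname{artanh}(v/q)$ means $\Psi(-v)\ge\Psi(v)$, so (5.3) applies again. For $v\ge q$,
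$$v^p-\Psi(-v)=v^p-(1+v)^p+p(1+v)^q=pq\int_0^1t(v+t)^{q-1}dt\le q<\Theta .$$

Now we show that $\bar U$ is excessive. For $r/y<b$ we use 5.4a. For $V:=r^p-\Theta y^p$ we have
$$Q_V(w,1)=p\begin{pmatrix}qw^{q-1}-2\Theta&\Theta\\ \Theta&-q\Theta\end{pmatrix},$$
which decreases in $w$. By (5.3), $cU-V$ is nonnegative for $0\le r/y\le b$ and vanishes with its gradient on the ray $r/y=b$. Hence $Q_V(b,1)\le cQ_U(b-,1)\le0$, and so $Q_V\le0$ for all $r/y\ge b$.

Near the ray $r/y=-q$ we have $\bar U=\min(U,cU)$. Everywhere else $\bar U$ is $C^1$; on the line $y=0$, both sides give the value $|r|^p$ and $\bar U_y=0$. Finally, $|m|\le\mathrm{const}\,|y|^{p-2}$. So Lemma 3.2 applies and gives
$$E[|R_{\sigma\wedge\sigma_n}|^p]\le\Theta\,E[|Y_{\sigma\wedge\sigma_n}|^p]\le\Theta\,E[|H|^p].$$
Thus $R$ is an $L^p$-martingale and $C_p^p\le\Theta$.

*Lower bound.* For $0\le w\le q$, Lemma 5.3 with $\lambda=0$, $H=1$ and $\gamma=1-w$ gives $C_p^p\ge w^p-\Psi(w)$.

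Now let $q<w_0<w_1<w_p$ with $w_0<1$. Take the market (3.4) in case (I), with $\hat w(x_i)=w_i$, and scale $(\tilde R,Y)$ so that $Y_0=1$. By (3.2), 3.5b and 5.4a, the process $-Y^p\Psi(\hat w(X))$ is a positive local martingale. Since $|\Psi|$ is bounded away from zero on $[q,w_1]$, we get $\sup_\sigma\|Y_\sigma\|_p<\infty$. For $H:=Y_\tau$ we also get
$$E[H^p]\le\Psi(w_0)/\Psi(w_1).$$
So the pair in 3.5b belongs to the locally optimal plan for $H$, and $R_\tau=w_1H+1-w_0$. Lemma 5.3 with $\gamma=1-w_0$ yields
$$0<(1-w_0)^q(q+w_0)\le(C_p^p-w_1^p)\,E[H^p]\le(C_p^p-w_1^p)\,\Psi(w_0)/\Psi(w_1).$$
Letting $w_0\downarrow q$ gives $C_p^p\ge w_1^p-\Psi(w_1)$. By continuity, $C_p^p\ge\Theta$.

c) Let $S_t=W_t+t$ in the Brownian filtration, and $H:=Z_T^2$. Since $Z^3$ is a martingale, $Y_t=Z_t^2=e^{-2W_t-3t}$. From $dR=-Y\,dW$ and $dY=-2Y\,dW-Y\,dt$ we obtain
$$R_T=\frac12\Big(1+Y_T+\int_0^TY_t\,dt\Big),\qquad E[H^p]=e^{p(2p-3)T}.$$
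Let $T\to\infty$. For $p<3/2$ we have $\|H\|_p\to0$ while $R_T\ge1/2$. For $p=3/2$ we have $\|H\|_p=1$. By Dufresne's identity [10], $\int_0^\infty Y_t\,dt$ is distributed as $1/(2\zeta)$, where $\zeta$ is a standard gamma variable of index $3/2$. This law has no moment of order $3/2$, so $\|R_T\|_{3/2}\to\infty$. []

Some jump term is necessary in the discrete-time part of 5.2 when $p>2$. Indeed, let $T=d=1$, $H=1$, $E[\Delta S_1]\ne0$ and $\Delta S_1\in L^2\setminus L^p$. Then the hedging error is not in $L^p$.
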